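# How Much Can Clause Splitting Help Resolution? From the Auxiliary Variables of CAQE to the Conversion into 3-CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a clause $A\vee B$ into $A\vee y$ and $\bar y\vee B$ is the textbook way to convert a CNF into 3-CNF. It is also how the QBF solver CAQE communicates between quantifier blocks. We show that the worst-case effect of the conversion into 3-CNF on resolution is quasi-polynomial. If the 3-CNF version of a formula has a resolution refutation of size $S$, then the formula itself has one of size $S^{O(\log^4 S)}$. For explicit formulas, size $S^{\Omega(\log S)}$ is necessary. Thus the conversion preserves all exponential lower bounds, although it can give a superpolynomial speed-up. The upper bound extends to other encodings whose auxiliary variables select a true literal in each clause, with a dependence on a parameter that we call rank.

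We then consider CAQE on $\Sigma_3^b$ formulas, counting the resolution refutations of its SAT solver. If all universal answers in a refutation coincide, Q-resolution simulates it quasi-polynomially. With two answers, the core procedure of CAQE can be exponentially more succinct than long-distance Q-resolution and QCDCL. This answers a question of Böhm and Beyersdorff.

## 1 Introduction

Resolution is the proof system behind clause-learning SAT solvers, and its strength depends on how a problem is encoded. Suitable auxiliary variables can shorten refutations exponentially. It is therefore a basic task to find out which transformations of formulas preserve resolution size.

One of the oldest such transformations is the reduction of SAT to 3-SAT [15]. It cuts each long clause of a formula $F$ into a chain of short clauses, linked by new variables that occur once in each polarity. Call the result $F^{(3)}$. The clauses of $F$ are easily derived from $F^{(3)}$, so short refutations of $F$ give short refutations of $F^{(3)}$. The converse is much less clear. One can substitute subclauses for the new variables, but this turns clauses into DNFs, and already resolution over 2-DNFs is exponentially stronger than resolution [18].

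The same difficulty arises for Quantified Boolean Formulas (QBF). The solver CAQE [17] splits clauses at the boundaries of quantifier blocks and passes the pieces to SAT solvers. Böhm and Beyersdorff [7] formalised its core procedure as a proof system $\mathsf{CAQE}^{\mathsf{CORE}}$. They showed that Tentrup's calculus $\forall\mathsf{Red{+}Res}$ [19] simulates this system when SAT calls are free. They also observed that eliminating the splitting variables from the SAT refutations might be expensive, and left open whether the simulation holds when these refutations are counted.

**Our results.** We answer the propositional question up to the power of a logarithm in the exponent, and we answer the question about CAQE negatively.

**(a)** If $F^{(3)}$ has a resolution refutation of size $S$, then $F$ has one of size $S^{O(\log^4S)}$ (Corollary 7). This holds for every CNF and every order of the literals in its clauses. Consequently, any lower bound $2^\lambda$ for $F$, however it was proved, gives a lower bound $2^{\Omega(\lambda^{1/5})}$ for $F^{(3)}$. The result follows from a general elimination theorem (Theorem 6). That theorem also shows that the binary encoding of a constraint satisfaction problem is at most quasi-polynomially easier than its direct encoding without at-most-one clauses (Corollary 8).

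**(b)** No polynomial simulation exists. We give formulas $F_n$ of polynomial size that require refutations of size $n^{\log n}/2$, while $F_n^{(3)}$, for a natural order of the literals, has refutations of polynomial size (Theorem 10).

**(c)** On $\Sigma_3^b$ formulas, Q-resolution quasi-polynomially simulates CAQE refutations with a single universal answer, even if failed assumptions are used (Proposition 13). In contrast, there are $\Sigma_3^b$ formulas with one universal variable that have polynomial-size $\mathsf{CAQE}^{\mathsf{CORE}}$ refutations, SAT refutations included, and require exponential size in long-distance Q-resolution (Theorem 14). They are therefore also hard for $\forall\mathsf{Red{+}Res}$ and QCDCL.

The main idea behind (a) is to read the auxiliary variables as statements about a chosen true literal of each clause. When we follow a refutation from the empty clause to an axiom, we have to make such choices and remember them. Each remembered choice multiplies the size of the new refutation by a polynomial. We show that the choices can be made online in such a way that only $O(\log^4S)$ of them are remembered at any time.

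**Related work.** Conversions into 3-CNF have been analysed for particular families, such as the pigeonhole and ordering principles [5, 8]. Their effect on space has been studied for weight-constrained formulas, which contain at-most-one clauses for their long clauses [12]. Hertel, Hertel and Urquhart [14] study encodings that change proof complexity. Dantchev, Galesi and Martin [11] translate refutations of binary encodings into refutations of unary encodings *with* at-most-one clauses. We know of no earlier subexponential simulation, and no earlier superpolynomial separation, for the conversion of arbitrary formulas into 3-CNF.

Our upper bound uses Pudlák's game [16]. Choosing a value that satisfies many clauses of a proof is the idea behind the size–width relation [9, 5]. The new ingredient is a way to discard these choices again. The lower bound combines a new adversary argument with XOR substitution [4], restrictions in the style of [2], and Cook's disjoint paths in pyramids [10].

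**Organisation.** Section 2 fixes notation, and Section 3 defines choice extensions. Section 4 solves the online problem, from which Section 5 derives the upper bounds. Section 6 proves the lower bound. Section 7 treats CAQE, and Section 8 concludes.

## 2 Preliminaries

A *clause* is a set of literals, and its *width* is its cardinality. A CNF is a list of clauses, which we assume to be non-tautological. Logarithms have base 2, and *exponential* means $2^{n^{\Omega(1)}}$. For a tuple $y$ of variables and a bit string $s$ of the same length, $[y\neq s]$ is the clause over $y$ that is falsified exactly by $s$.

The *size* of a resolution refutation is its number of clauses. Weakening steps and tautological axioms can be removed without increasing the size, so we use them freely in constructions. Substituting literals or constants for variables preserves refutations and does not increase their size.

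When a refutation is given, we assume that it has no weakening steps and that every clause contributes to the empty clause. Every variable that occurs in it is then a pivot. In particular, a refutation of size $S$ has at most $S$ variables. In asymptotic bounds we assume that sizes and widths are at least 2.

The *3-CNF version* $F^{(3)}$ of $F$ replaces each clause $\ell_1\vee\dots\vee\ell_w$ with $w>3$ by the *pieces*

$$\ell_1\vee\ell_2\vee y_2,\qquad \bar y_{i-1}\vee\ell_i\vee y_i\quad(3\le i\le w-2),\qquad \bar y_{w-2}\vee\ell_{w-1}\vee\ell_w,$$

with separate new variables for each clause.

In the *Prover–Adversary game* on $F$, the Prover holds a partial assignment, called her *record*, which is initially empty. In a move she either forgets some values, or queries a variable and records the Adversary's answer. She wins when the record falsifies a clause of $F$. If a strategy asks for a variable that is already in the record, the recorded value is used.

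**Lemma 1** (cf. [16]). *Suppose the Prover has a winning strategy, possibly depending on the whole history of the play, in which at most $N$ different records occur. Then $F$ has a resolution refutation of size at most $N$.*

*Proof.* The tree of plays is finite by König's lemma. Label each node by the clause of all literals that its record falsifies. Queries become resolution steps, forgetting becomes weakening, and the leaves are weakenings of axioms. List the nodes with children before parents, keep only the first occurrence of each clause, and remove weakening. ∎

## 3 Formalising clause splitting as a choice of literals

Imagine that one true literal has been chosen in every clause $C$. We consider auxiliary variables that say whether the chosen literal lies in a given subset of $C$.

**Definition 2** (choice extensions). Let $F$ be a CNF without the empty clause. For each $C\in F$ let $Y_C$ be a set of new *auxiliary variables*, where these sets are pairwise disjoint. Each $y\in Y_C$ comes with a set $A_y\subseteq C$, and we put $A_{\bar y}:=C\setminus A_y$. For a clause $D$ define

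$$D[C]:=\bigcup\{A_z:\ z\in D,\ \operatorname{var}(z)\in Y_C\}.$$

A CNF $G$ over the original and the auxiliary variables is a *choice extension* of $F$ if each $D\in G$ has an *owner* $C\in F$ with

$$C\subseteq D\cup D[C].$$

It has *rank* at most $d$, where $d\ge1$, if the following holds for every $C\in F$. Each set $T\subseteq C$ has a subset $W$ of size at most $d$ that meets the same sets $A_z$, $\operatorname{var}(z)\in Y_C$, as $T$ does.

The condition on the owner says that $D$ is true whichever true literal of $C$ was chosen. Every clause of $F$ owns itself and may thus be included in $G$.

**Example 3.** The formula $F^{(3)}$ is a choice extension of $F$. For $C=\ell_1\vee\dots\vee\ell_w$ put $A_{y_i}:=\{\ell_{i+1},\dots,\ell_w\}$. Then $C$ owns all its pieces. Every $A_z$ is an initial or a final segment of $C$, so we can let $W$ consist of the first and the last literal of $T$. The rank is at most 2, regardless of $w$.

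A record corresponding to a clause $D$ must show that the chosen literal of $C$ lies outside $D[C]$. If all literals of $D[C]$ are false, the Prover can record just that. This creates no additional records, because $D$ determines $D[C]$. Otherwise she has to remember her choice. The next section bounds how many choices she needs to remember at once.

## 4 The retention game

In the following game, the elements of $V$ stand for the lines of a refutation and the items stand for remembered choices.

**Definition 4** (retention game). Let $V$ be a finite set and $d\ge1$. Keeper and Opponent maintain a set $E$ of *items*, initially empty. Each round has three steps.

1. Opponent may present one new item $e$, together with between $1$ and $d$ subsets of $V$. Their union is called $U_e$. Keeper selects one of them, called $H_e$, and $e$ is added to $E$.
2. Opponent names an element $v\in V$ that lies in no $H_e$ with $e\in E$. If there is none, the game ends.
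3. Keeper may delete from $E$ any items $e$ with $v\notin U_e$.

Keeper wants $E$ to stay small. She has a reason to retain some items that she could delete, because they restrict the later moves of Opponent.

**Lemma 5.** *Let $|V|\le S$ and $L:=2\lceil\log S\rceil+3$. Keeper can ensure that $|E|\le16dL^4$ at all times.*

*Proof.* Set

$$\theta:=\frac1{4L^2},\qquad g:=\frac d\theta,\qquad B:=4Lg=16dL^3.$$

Keeper creates and removes *markers*. A marker is *live* from its creation until its removal. Each marker $c$ has a weight function $\omega_c:V\to\mathbb R_{\ge0}$, which we extend to subsets by summation. Initially there is one marker, which gives weight $1/S$ to every element. The *segment* of a live marker consists of the items of $E$ that arrived after its creation and before the creation of the next live marker, if there is one.

*Strategy in step 1.* Call an item $e$ *heavy* for $c$ if $\omega_c(U_e)>\theta$, and *light* otherwise. If the new item $e$ is light for all live markers, Keeper selects $H_e$ arbitrarily. Otherwise let $c$ be the oldest live marker for which $e$ is heavy. Keeper selects $H_e$ with $\omega_c(H_e)>\theta/d$, changes $\omega_c$ to zero on $H_e$, and *charges* $e$ to $c$. The weights of existing markers change in no other way.

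*Strategy in step 3.* Keeper applies the following two rules for as long as possible.

- If an item $e\in E$ is not charged to a live marker and $v\notin U_e$, delete it.
- If the segments of two consecutive live markers contain fewer than $B$ items in total, remove the younger marker.

The initial marker is never removed. When neither rule applies, we call the situation *settled*. If the last segment now has $B$ items, Keeper creates a new marker $c$ with

$$\omega_c(u):=\frac4B\sum_{c'\text{ live}}\omega_{c'}(u)\cdot\bigl|\{e\in E:\ u\in U_e\text{ and }e\text{ is light for }c'\}\bigr|,\tag{$*$}$$

where the sum ranges over the previously existing live markers.

*Analysis.* Every segment has at most $B$ items. Indeed, the last segment has fewer than $B$ items at the start of each round, and merged segments have fewer than $B$ items. It therefore suffices to prove the following invariant, which gives $|E|\le LB=16dL^4$:

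> There are at most $L$ live markers, and every marker has total weight at most $1$.

Only the creation of a marker can violate it. Consider a settled situation with current element $v$, and assume that the invariant has held so far. A marker created by $(*)$ has total weight at most

$$\frac4B\cdot L\cdot LB\cdot\theta=1.$$

It remains to show that fewer than $L$ markers are live in the settled situation. List them as $c_0,\dots,c_m$, oldest first. We use two facts.

First, at most $g$ items have ever been charged to any one marker, since each charge removes weight more than $\theta/d$.

Second, for each live marker $c$ the value $\omega_c(v)$ has not changed since $c$ was created. All items charged to $c$ are still in $E$, so $v$ lies in none of their sets $H_e$.

Let $c':=c_i$ and $c:=c_{i+2}$ for some $i\le m-2$. We claim that

$$\omega_c(v)\ge2\,\omega_{c'}(v).$$

As the situation is settled, at least $B$ items of $E$ arrived between the creations of $c'$ and $c$. Consider the markers that are live now or were live immediately after the creation of $c'$. There are at most $2L$ of them, so at most $2Lg=B/2$ items were charged to them. Let $e$ be one of the at least $B/2$ remaining items between $c'$ and $c$.

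Since $e$ is not charged to a live marker and has not been deleted, we have $v\in U_e$. Moreover, $e$ was light for $c'$ when it arrived. Otherwise it would have been charged to $c'$ or to an older live marker, and any such marker was live immediately after the creation of $c'$. Weights only decrease, so $e$ was still light for $c'$ when $c$ was created.

At the creation of $c$, the marker $c'$ was live and all these items were in $E$. Hence the term for $c'$ in $(*)$ contributed at least $\frac4B\cdot\frac B2\cdot\omega_{c'}(v)$ to $\omega_c(v)$. Together with the second fact, this proves the claim.

The second fact also gives $\omega_{c_0}(v)=1/S$. Since all weights are at most $1$, the claim implies $2^{\lfloor m/2\rfloor}\le S$. Thus $m+1\le2\lceil\log S\rceil+2<L$. ∎

## 5 Upper bounds: eliminating the auxiliary variables

**Theorem 6.** *Let $F$ be a CNF of width at most $w$, and let $G$ be a choice extension of $F$ of rank at most $d$. If $G$ has a resolution refutation of size $S$, then $F$ has a resolution refutation of size*

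$$(Sw^d)^{O(d\log^4S)}.$$

*Proof.* Let $\pi$ be the refutation. Discard all clauses of $G$ and all auxiliary variables that do not occur in $\pi$. This does not increase the rank, and at most $S$ auxiliary variables remain. We describe a Prover strategy for $F$. Alongside it, the Prover runs the retention game on the set $V$ of lines of $\pi$. She makes Opponent's moves herself and lets Keeper follow Lemma 5.

A *commitment* for a clause $C\in F$ with $Y_C\ne\emptyset$ is a triple $e=(C,W,\ell)$ with $\ell\in W\subseteq C$ and $|W|\le d$. Put

$$Z_e:=\bigcup\{A_z:\ \operatorname{var}(z)\in Y_C,\ A_z\cap W=\emptyset\}.$$

A *position* is a pair $(D,E)$, where $D$ is a line of $\pi$ and $E$ is a set of commitments for distinct clauses, such that $\ell\notin D[C]$ for all $(C,W,\ell)\in E$. In this position the Prover holds the record $R(D,E)$, which consists of exactly the following values:

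- the literals of $D$ over original variables are false;
- for each $C$ without a commitment in $E$, the literals of $D[C]$ are false;
- for each $e=(C,W,\ell)\in E$, the literal $\ell$ is true and the literals of $Z_e$ are false.

The commitments in $E$ correspond to the current items of the retention game. The Prover starts at the empty clause with $E=\emptyset$. In position $(D,E)$ there are three cases.

*Case 1: $D$ is an axiom.* Let $C$ be its owner. Suppose there were a commitment $(C,W,\ell)\in E$. Then $\ell\notin D[C]$ would imply $\ell\in D$, so the record would make $\ell$ both true and false. Hence $C$ has no commitment. Since $C\subseteq D\cup D[C]$, the record falsifies $C$, and the Prover has won.

*Case 2: $D$ is derived by resolving on an original variable.* The Prover queries this variable. Let $D'$ be the premise whose pivot literal is false. No item is presented.

*Case 3: $D$ is derived by resolving on $y\in Y_C$.* If $C$ has no commitment, the Prover first creates one by the following search.

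List the literals over $Y_C$ as $z_1,\dots,z_k$, where $k\le2S$, and start with $W=\emptyset$. At stage $j$, do nothing if $A_{z_j}$ meets $W$. Otherwise query the literals of $A_{z_j}$ in a fixed order until a true one is found or none is left. If a true one is found, add it to $W$, and then shrink $W$ to a subset of size at most $d$ that meets the same sets $A_z$. After stage $j$, retain only the following values:

- those of $R(D,E)$;
- the truth of the literals of $W$;
- the falsity of the literals of each $A_{z_i}$ with $i\le j$ and $A_{z_i}\cap W=\emptyset$.

The values of the last kind are available because the family of sets met by $W$ only grows. A set $A_{z_i}$ that is disjoint from $W$ now was therefore found entirely false at stage $i$, and its values have been retained since.

If finally $W=\emptyset$, the record falsifies $C=A_y\cup A_{\bar y}$ and the Prover wins. Otherwise she presents a new item with the sets

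$$\{D^*\in V:\ \ell\in D^*[C]\}\qquad(\ell\in W).$$

She adds $(C,W,\ell)$ to $E$, where $\ell$ corresponds to the set selected by Keeper. We have $\ell\notin D[C]$, because $\ell$ is true and the literals of $D[C]$ are false.

Now $C$ has a commitment $(C,W,\ell)$, old or new. Let $D'$ be the premise whose pivot literal $z\in\{y,\bar y\}$ satisfies $\ell\notin A_z$.

*End of the round in Cases 2 and 3.* Apart from its pivot literal, $D'$ is contained in $D$. Hence $\ell\notin D'[C]$ for every $(C,W,\ell)\in E$, which says precisely that Opponent may name $D'$. The Prover does so. Let $E'$ be the set of commitments that Keeper retains.

If Keeper deletes $e=(C,W,\ell)$, then $D'\notin U_e$. This means that $D'[C]\cap W=\emptyset$, and therefore $D'[C]\subseteq Z_e$. So the literals of $D'[C]$ are already recorded as false. It follows that the current record contains $R(D',E')$, and the Prover moves to position $(D',E')$ by forgetting the rest.

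Every round leads to an earlier line of $\pi$, so the strategy is winning.

*Counting records.* There are at most $M:=S(w+1)^dw$ possible commitments. By Lemma 5 we always have $|E|\le t$ for some $t=O(d\log^4S)$. Thus at most $S(M+1)^t$ positions occur. A record within a round is determined by the position, the stage $j$, the set $W$, the number of literals of $A_{z_j}$ inspected so far, and the last answer. This contributes a factor $O(S(w+1)^{d+1})$. The total is $(Sw^d)^{O(t)}$.

Keeper's weights are not part of the record. This is permitted, because Lemma 1 allows the strategy to depend on the history. That lemma now gives the theorem. ∎

**Corollary 7.** *If $F^{(3)}$ has a resolution refutation of size $S$, then $F$ has one of size $S^{O(\log^4S)}$.*

*Proof.* We may assume that $F$ does not contain the empty clause. Each auxiliary variable of the refutation occurs in both polarities among its axioms. So if one piece of a clause is used, then all its pieces are used, and the clause has width at most $S$. Delete the unused clauses from $F$ and apply Theorem 6 with $w=S$ and $d=2$. ∎

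For a second application, consider a constraint satisfaction problem with domain $\{0,1\}^k$ of size $q=2^k\ge2$, given by a list of forbidden partial assignments $\tau$.

- The *direct encoding* has a clause $C_v=\bigvee_ap_{v,a}$ for each variable $v$, and a clause $\bigvee_{v\in\operatorname{dom}\tau}\bar p_{v,\tau(v)}$ for each $\tau$.
- The *functional encoding* adds the at-most-one clauses $\bar p_{v,a}\vee\bar p_{v,a'}$ for $a\ne a'$.
- The *binary encoding* has a $k$-tuple $y_v$ of variables for each $v$, and a clause $\bigvee_{v\in\operatorname{dom}\tau}[y_v\ne\tau(v)]$ for each $\tau$.

**Corollary 8.** *If the binary encoding has a resolution refutation of size $S$, then the direct encoding has one of size $2^{(\log(Sq))^{O(1)}}$. If the functional encoding has a refutation of size $S$, then the direct encoding has one of size $2^{(q\log S)^{O(1)}}$.*

*Proof.* Let $F$ be the direct encoding, restricted to the forbidden assignments used in the given refutation. Its width is at most $\max(q,S)$.

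In the binary case put $A_{y_{v,i}}:=\{p_{v,a}:a_i=1\}$, and add to $F$ the clauses $[y_v\ne a]\vee p_{v,a}$, which $C_v$ owns. There are $2k$ sets $A_z$ for $C_v$, so the rank is at most $2k$.

In the functional case rename $p_{v,a}$ to $y_{v,a}$ in the refutation, and put $A_{y_{v,a}}:=\{p_{v,a}\}$. Add to $F$ the clauses $\bigvee_ay_{v,a}$, $\bar y_{v,a}\vee\bar y_{v,a'}$ and $\bar y_{v,a}\vee p_{v,a}$, which $C_v$ owns. The rank is at most $q$.

In both cases each axiom of the given refutation has a derivation of size $O(S)$ from the choice extension. Apply Theorem 6. ∎

## 6 Lower bounds: a superpolynomial speed-up

We now construct formulas that force the Prover to remember logarithmically many choices at once. With the splitting variables, each of them takes one bit. Without them, each takes the name of a literal.

Let $n$ be a power of two, $k:=\log n$ and $m:=4k$. The *pyramid* has the vertices $(i,j)\in\mathbb N^2$ with $i+j\le n$. Its root is $(0,0)$, and its leaves are the vertices with $i+j=n$. An inner vertex $p=(i,j)$ has the successors $p'=(i+1,j)$ and $p''=(i,j+1)$. A *test at $p$* is a tuple $K=(p,s,s',s'')$ with $p$ an inner vertex and $s,s',s''\in\{0,1\}^m$.

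**Definition 9.** The formula $P_n$ has variables $x_{p,s}$, $a_{p,i,b,r}$ and $q_{K,i}$, where $p$ is a vertex, $s\in\{0,1\}^m$, $i\in[m]$, $b\in\{0,1\}$, $r\in[n]$ and $K$ is a test. Write $A_{p,i,b}:=\bigvee_ra_{p,i,b,r}$. The clauses are:

1. $x_{p,s}$ for the root $p$ and all $s$;
2. $\bar x_{p,s}$ for all leaves $p$ and all $s$;
3. $A_{p,i,0}\vee A_{p,i,1}$ for all $p$ and $i$, with the literals of $A_{p,i,0}$ listed first;
4. $\bar a_{p,i,s_i,r}\vee q_{K,i}$ for all tests $K=(p,s,s',s'')$ and all $i,r$;
5. $\bar x_{p,s}\vee\bar q_{K,1}\vee\dots\vee\bar q_{K,m}\vee x_{p',s'}\vee x_{p'',s''}$ for all tests $K=(p,s,s',s'')$.

The formula $F_n$ is obtained by replacing each $x$-variable and each $q$-variable by the exclusive or of two new variables, and expanding the result into CNF.

Every clause of $P_n$ has at most $m+3=O(\log n)$ substituted variables, so $F_n$ has polynomial size.

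**Theorem 10.** *The formulas $F_n^{(3)}$ have resolution refutations of size $n^{O(1)}$. For large $n$, every resolution refutation of $F_n$ has size at least $n^{\log n}/2$.*

*Proof of the upper bound.* From $F_n^{(3)}$ we can derive all clauses of $F_n$. We can also derive $A_{p,i,0}\vee y_{p,i}$ and $\bar y_{p,i}\vee A_{p,i,1}$, where $y_{p,i}$ is the middle splitting variable of clause (3). We first refute $P_n$ together with these halves. Going from the leaves to the root, we derive the clauses

$$N_{p,s}:=\bar x_{p,s}\vee[y_p\ne s].$$

At a leaf they are weakenings of (2). For a test $K=(p,s,s',s'')$, resolving the appropriate half with the clauses (4) gives $[y_{p,i}\ne s_i]\vee q_{K,i}$. Resolving (5) with these clauses, and with $N_{p',s'}$ and $N_{p'',s''}$, gives

$$N_{p,s}\vee[y_{p'}\ne s']\vee[y_{p''}\ne s''].$$

We have this clause for all $s'$ and $s''$, so $N_{p,s}$ follows in $2^{2m}$ steps. At the root, the clauses (1) give all clauses $[y_p\ne s]$, and hence the empty clause.

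This refutation has polynomial size, and each of its clauses contains at most $m+3$ substituted variables. After the substitution, each clause becomes at most $2^{m+3}$ clauses. Each of these follows in at most three steps from the expansions of the premises. The size therefore remains polynomial. ∎

The lower bound takes two lemmas. Call a formula $Q$ a *reduct* if it arises from $P_n$ as follows. In each $A_{p,i,b}$ one *special* variable, written $a_{p,i,b}$, is selected, and the others are set to $0$. Then, for each $p$ and each pair of indices $\{2j-1,2j\}\subseteq[m]$, one index $i$ of the pair is selected, and both $a_{p,i,0}$ and $a_{p,i,1}$ are set to $1$. The other $2k$ indices are *free at $p$*.

A clause over the variables of $Q$ is *small* if it has width at most $n/6$ and contains fewer than $k$ negative $a$-literals.

**Lemma 11.** *Let $n$ be large. If $F_n$ has a refutation of size less than $n^k/2$, then some reduct has a refutation that consists of small clauses.*

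*Proof.* Make the selections defining a reduct uniformly and independently. In addition, in each XOR pair set a random one of the two variables to a random value. Up to renaming and negating the surviving XOR variables, this restricts $F_n$ to a reduct. Fix a clause $D$ of the refutation.

Suppose $D$ contains negated variables from at least $k$ of the sets $A_{p,i,b}$. It remains unsatisfied only if all these variables are special, which has probability at most $n^{-k}$.

Now fix the special variables. Say that $D$ *touches* an XOR pair if it contains one of its variables. Say that it touches a pair of indices at $p$ if it contains one of the four corresponding special variables positively. Each touched pair independently satisfies $D$ with probability at least $1/4$. If $D$ touches at least $n/20$ pairs, it remains unsatisfied with probability at most $(3/4)^{n/20}\le n^{-k}$.

By the union bound, some restriction satisfies all clauses of both kinds. Each remaining clause has, after the restriction, fewer than $k$ negative $a$-literals, and at most two other literals for each touched pair. Its width is at most $k+n/10\le n/6$. ∎

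**Lemma 12.** *For $n\ge8$, no reduct $Q$ has a refutation that consists of small clauses.*

*Proof.* The variables $x_{p,s}$, $a_{p,i,b}$, and $q_{K,i}$ for tests $K$ at $p$ *belong to* $p$. Each of them *mentions* $p$, and $q_{K,i}$ also mentions $p'$ and $p''$. For indices that are not free, we read $a_{p,i,b}$ as the constant $1$.

A *state* is a pair $(\gamma,\alpha)$ of a root-to-leaf path and a total assignment to the variables of $Q$ with the following properties.

- **(S1)** All variables belonging to vertices of $\gamma$ have value $1$.
- **(S2)** If $p\notin\gamma$ and $\alpha(x_{p,s})=1$, then $\alpha(a_{p,i,s_i})=0$ for some $i$.
- **(S3)** $\alpha$ satisfies all clauses of $Q$ except the clauses (2) at the leaf of $\gamma$.

A state exists: take any path, set the $x$-variables off the path to $0$, and set everything else to $1$.

**Claim.** *Let $(\gamma,\alpha)$ be a state, and let $D$ be a small clause that $\alpha$ falsifies and whose variables do not mention the leaf of $\gamma$. For every variable $z$ there is a state $(\gamma^*,\alpha^*)$ such that $\alpha^*$ falsifies $D$, and neither $z$ nor any variable of $D$ mentions the leaf of $\gamma^*$.*

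The claim implies the lemma. Given a refutation with small clauses, start at the empty clause with any state. At a resolvent $D$ with pivot $z$, apply the claim and move to the premise that $\alpha^*$ falsifies. The hypotheses of the claim then hold again. Eventually we reach a falsified axiom that does not mention the leaf of the current path, contradicting (S3).

*Proof of the claim.* At each of the $n$ inner vertices of $\gamma$, take the successor that $\gamma$ does not take, and continue in that same direction until a leaf is reached. These $n$ *rays*, taken without their branching vertices, are disjoint from $\gamma$. They are also pairwise disjoint: parallel rays lie in different rows or columns, and rays of different directions lie on different sides of $\gamma$.

The variables of $D$ and the variable $z$ mention at most $3(n/6+1)<n$ vertices. Choose a ray that contains none of them. Let $\gamma^*$ follow $\gamma$ up to the branching vertex and then follow this ray.

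Call a test $K$ *frozen* if some $q_{K,i}$ occurs in $D$. Call a variable *frozen* if it occurs in $D$ or in clause (5) of a frozen test. Every frozen variable belongs to a vertex mentioned by a variable of $D$. Hence no frozen variable belongs to the ray or to the leaf of $\gamma$. Moreover, for each $p$, every variable of $D$ freezes at most one variable $x_{p,s}$, so at most $n/6$ of these are frozen.

We obtain $\alpha^*$ from $\alpha$ in three steps.

**(i)** Set all variables belonging to vertices of the ray to $1$.

**(ii)** For each $p\in\gamma\setminus\gamma^*$, set all variables $x_{p,s}$ that are not frozen to $0$. By (S1), the $a$-variables of $p$ occur in $D$ only negatively. Since $D$ is small and there are $2k$ free indices, we can choose a set $I$ of $k$ free indices whose $a$-variables at $p$ do not occur in $D$. As $2^k>n/6$, some $\tau\in\{0,1\}^I$ differs from $s|_I$ for all frozen $x_{p,s}$. Set $a_{p,i,1-\tau_i}$ to $0$ for all $i\in I$.

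**(iii)** For every test $K=(p,s,s',s'')$ that is not frozen and has $p\notin\gamma^*$, give each $q_{K,i}$ the current value of $a_{p,i,s_i}$.

No frozen variable has changed, so $\alpha^*$ falsifies $D$. Property (S1) holds by (i). Property (S2) holds on $\gamma\setminus\gamma^*$ by the choice of $\tau$. At all other vertices off $\gamma^*$, the $x$- and $a$-variables are unchanged.

It remains to check (S3). The clauses (1) hold by (S1). The clauses (2) hold at the old leaf, since none of its variables is frozen, and they are unaffected at the other leaves off $\gamma^*$. The clauses (3) hold because (ii) leaves $a_{p,i,\tau_i}=1$. For the clauses (4) and (5) of a test $K$ at $p$ there are three cases.

- If $p\in\gamma^*$, they hold by (S1), as one successor of $p$ lies on $\gamma^*$.
- If $p\notin\gamma^*$ and $K$ is not frozen, then (4) holds by (iii), and (5) holds by (iii) and (S2).
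- If $p\notin\gamma^*$ and $K$ is frozen, then all variables of (5) are unchanged and no $a$-variable of $p$ has increased. So (4) and (5) are still satisfied. ∎

Lemmas 11 and 12 together give the lower bound of Theorem 10.

## 7 CAQE vs QBF resolution without NP oracles

Let $\Phi=\exists X\forall U\exists T\cdot C_1\wedge\dots\wedge C_N$ be a $\Sigma_3^b$ formula. Write $C|_X$ and $C|_T$ for the parts of a clause $C$ over $X$ and over $T$. The *abstraction* of $\Phi$ consists of the clauses $C_r|_X\vee b_r$, with new variables $b_r$.

A $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation of $\Phi$ consists of a sequence of iterations. Iteration $j$ contains:

- a *move*, that is, an assignment to $X$ and the $b_r$ which satisfies the abstraction and all earlier refinement clauses, and which determines the set $J_j:=\{r:b_r=1\}$;
- a *universal answer*, that is, an assignment $\mu_j$ to $U$;
- a resolution refutation $\pi_j$ of the clauses $C_r|_T$ for which $r\in J_j$ and $\mu_j$ does not satisfy $C_r$;
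- the *refinement clause* $\bigvee_{r\in J_j}\bar b_r$.

It ends with a resolution refutation $\rho$ of the abstraction together with all refinement clauses. This is the definition of [7] for three blocks, with unsuccessful universal guesses omitted. We measure the *full size* $|\rho|+\sum_j|\pi_j|$. With *failed assumptions*, a refinement clause may be shortened to the indices of the axioms that $\pi_j$ uses.

We recall the QBF calculi for this prefix. *Long-distance Q-resolution* [3] resolves on existential variables and may delete universal literals from clauses without $T$-literals. Its clauses may contain both $u$ and $\bar u$ for $u\in U$. However, a step with pivot in $T$ is forbidden if one premise contains $u$ and the other contains $\bar u$. In *Q-resolution*, no clause contains both.

The calculus $\forall\mathsf{Red{+}Res}$ is polynomially equivalent to level-ordered Q-resolution [19, Theorem 2]. From a QCDCL refutation one can extract a long-distance Q-resolution refutation with polynomial overhead [6, 7].

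As long as the universal answer does not change, the variables $b_r$ are ordinary splitting variables.

**Proposition 13.** *Suppose a $\Sigma_3^b$ formula of width $w$ has a CAQE refutation of full size $S$, possibly with failed assumptions, in which all universal answers coincide. Then it has a Q-resolution refutation of size $(Sw)^{O(\log^4S)}$.*

*Proof.* Let $\mu$ be the answer, and let $F$ consist of the existential parts of the clauses $C_r$ that $\mu$ does not satisfy. We may assume that none of them is empty. For these $r$, the clauses $C_r|_X\vee b_r$ and $\bar b_r\vee C_r|_T$ form a choice extension $G$ of $F$ of rank at most 2, with $A_{b_r}:=C_r|_T$.

Adding the literals $\bar b_r$ to the axioms of $\pi_j$ gives a derivation from $G$ of a subclause of the $j$-th refinement clause. Combine these derivations with $\rho$, after setting $b_r=1$ for all clauses that $\mu$ satisfies. This refutes $G$ in size at most $S$.

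Theorem 6 now gives a refutation of $F$. Restore the universal literals in it. They are all falsified by $\mu$, so no complementary pair arises. One final reduction yields the empty clause. ∎

With two universal answers, the variables $b_r$ can be made to act as extension variables.

**Theorem 14.** *There are false $\Sigma_3^b$ formulas $\Psi_n$ of polynomial size, with a single universal variable, that have $\mathsf{CAQE}^{\mathsf{CORE}}$ refutations of polynomial full size and require long-distance Q-resolution refutations of size $2^{n^{\Omega(1)}}$. Hence, when SAT refutations are counted, none of $\forall\mathsf{Red{+}Res}$, Q-resolution and QCDCL simulates $\mathsf{CAQE}^{\mathsf{CORE}}$.*

*Proof.* There are polynomial-size CNFs $\Gamma_n$ that require resolution size $2^{n^{\Omega(1)}}$ and have polynomial-size refutations in $\mathrm{Res}(2)$, that is, resolution over 2-DNFs ([18]; see also [13, Theorems 2 and 4]). By Corollary 7 we may assume that $\Gamma:=\Gamma_n$ is a 3-CNF.

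By the standard translation of $\mathrm{Res}(2)$ into resolution [1], $\Gamma$ has a polynomial-size resolution refutation once we add definitions for all conjunctions of two literals. We write these definitions as

$$\ell_0\vee\ell_1\vee z_A,\qquad\bar z_A\vee\bar\ell_0,\qquad\bar z_A\vee\bar\ell_1,\tag{$\dagger$}$$

where $A=(\ell_0,\ell_1)$ ranges over the pairs of literals on distinct variables of $\Gamma$, and $z_A$ is new.

*The formula.* Take a copy $x'$ of each variable $x$ of $\Gamma$, and write $\ell'$ for the copy of a literal $\ell$. The *simple* base clauses are the clauses of $\Gamma$ and the clauses $\bar x\vee x'$ and $x\vee\bar x'$. The other base clauses are, for each $A=(\ell_0,\ell_1)$,

$$C_A=\ell_0\vee\ell_1\vee t_A,\qquad C_A^0=\bar\ell_0'\vee u\vee\bar t_A,\qquad C_A^1=\bar\ell_1'\vee\bar u\vee\bar t_A.$$

Let the *groups* $P_1,\dots,P_M$ be the singletons of the simple clauses and the sets $\{C_A,C_A^0\}$ and $\{C_A,C_A^1\}$. Let $D_h$ be the set of literals over the variables $x$ and $x'$ that occur in $P_h$. It contains at most three literals, on distinct variables.

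Introduce variables $e_1,\dots,e_M$. Extend every base clause by the literals $e_h$ for all groups $P_h$ that do not contain it, keeping its name. Add the *guards*

$$\bar e_h\vee\bar e_j\quad(h<j),\qquad\qquad\bar e_h\vee\bar\ell\vee\bigvee_{j\ne h}e_j\quad(\ell\in D_h).$$

This device is adapted from the reduction to minimal unsatisfiability of Papadimitriou and Wolfe [20]. The formula $\Psi_n$ has these clauses and the prefix $\exists X\forall u\exists T$, where $T$ consists of the $t_A$ and $X$ consists of all other existential variables.

*The upper bound.* We use two kinds of moves. In each, $b_r=1$ exactly for the clauses that the assignment to $X$ leaves unsatisfied.

1. For $h<j$, make exactly $e_h$ and $e_j$ true among the $e$-variables, and satisfy the common clause of $P_h$ and $P_j$ if there is one. Only the guard $\bar e_h\vee\bar e_j$ is left unsatisfied.
2. For each $h$ and each assignment $\tau$ to the variables of $D_h$, make exactly $e_h$ true among the $e$-variables, and extend $\tau$ arbitrarily. Only clauses of $P_h$, and guards of the second form for this $h$, can be left unsatisfied. If $\tau$ satisfies a literal of $D_h$, one of these guards is falsified. Otherwise exactly the clauses of $P_h$ are left unsatisfied.

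In every case the remaining formula contains the empty clause, or it contains $t_A$ together with $u\vee\bar t_A$ or $\bar u\vee\bar t_A$. A suitable value of $u$ thus gives a refutation $\pi_j$ of size at most 3.

We go through these polynomially many moves, skipping any move that falsifies an earlier refinement clause. In that case the earlier clause subsumes the refinement clause of the skipped move. So the refinement clauses of all listed moves are available for $\rho$.

Resolving a refinement clause with the abstraction gives the union of the $X$-parts of the corresponding clauses. For the first kind of move this is $\bar e_h\vee\bar e_j$. For the second kind it is a subclause of $\bar e_h\vee\bigvee_{j\ne h}e_j\vee\neg\tau$. Resolving over the at most eight choices of $\tau$, and then with the clauses $\bar e_h\vee\bar e_j$, gives $\bar e_h$ for every $h$. With these unit clauses we remove all positive $e$-literals from the abstraction.

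The refinement clauses of the singleton groups now yield the original simple clauses. Let $z_A$ be the variable $b_r$ of $C_A$. The abstraction provides $\ell_0\vee\ell_1\vee z_A$. The refinement clause of $\{C_A,C_A^i\}$ and the abstraction clause of $C_A^i$ give $\bar z_A\vee\bar\ell_i'$, and hence $\bar z_A\vee\bar\ell_i$. We have derived $\Gamma$ and $(\dagger)$, so $\rho$ can be completed in polynomial size.

*The lower bound.* Let $\pi$ be a long-distance Q-resolution refutation of $\Psi_n$. Every clause of $\pi$ with a negative $T$-literal contains $u$ or $\bar u$. This holds for the axioms, and both rules preserve it.

For $i\in\{0,1\}$ let $\sigma_i$ delete $u$ and $\bar u$ and substitute

$$e_h\mapsto0,\qquad x'\mapsto x,\qquad t_{(\ell_0,\ell_1)}\mapsto\bar\ell_i.$$

For each clause $D$ of $\pi$ we derive the following clauses from $\Gamma$, treating true and tautological clauses as axioms:

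- $\sigma_0(D)$, if $\bar u\notin D$;
- $\sigma_1(D)$, if $u\notin D$;
- $\sigma_0(D)\vee\sigma_1(D)$ in every case.

For axioms, all required clauses are clauses of $\Gamma$, tautological or true. In a reduction step there are no $T$-literals, so all images of the premise and the conclusion coincide.

Let $D$ be a resolvent. If $\bar u\notin D$, then neither premise contains $\bar u$, and $\sigma_0(D)$ follows from their $\sigma_0$-images. The case $u\notin D$ is symmetric. In both cases the third clause follows by weakening.

Now suppose $D$ contains both $u$ and $\bar u$. If the pivot lies in $X$, then $\sigma_0$ and $\sigma_1$ agree on it, and we use the third clauses of the two premises. If the pivot is $t_A$ with $A=(\ell_0,\ell_1)$, then one premise contains both universal literals and the other contains neither. The latter has no negative $T$-literal, so it has the form $D_1\vee t_A$, and the former has the form $D_2\vee\bar t_A$. We have already derived

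$$\sigma_0(D_1)\vee\bar\ell_0,\qquad\sigma_1(D_1)\vee\bar\ell_1,\qquad\sigma_0(D_2)\vee\sigma_1(D_2)\vee\ell_0\vee\ell_1.$$

Two resolution steps and weakening give $\sigma_0(D)\vee\sigma_1(D)$.

Thus $\Gamma$ has a resolution refutation of size $O(|\pi|)$, and $|\pi|\ge2^{n^{\Omega(1)}}$. ∎

Theorem 14 is consistent with the simulations in [7], which do not count propositional reasoning. The advantage of CAQE here lies entirely in the final SAT refutation $\rho$. The theorem concerns the existence of short refutations, and does not assert that a particular SAT heuristic finds them.

## 8 Conclusion

The worst-case cost of undoing the conversion into 3-CNF lies between $S^{\Omega(\log S)}$ and $S^{O(\log^4S)}$. Having resolution refutations of quasi-polynomial size is therefore invariant under this conversion, while having refutations of polynomial size is not. In CAQE, the splitting variables are shared between different universal answers, and this can make them exponentially more useful.

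Two questions remain open. The first is the correct power of the logarithm in Corollary 7. Any improvement of Lemma 5 would improve it directly. The second concerns choice extensions of large rank, for which Theorem 6 gives no useful bound. In particular, we do not know whether at-most-one clauses over large domains, or the splitting of clauses along balanced trees, can shorten resolution refutations exponentially.
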